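# On the Communication Load of Computation-Optimal Gradient Codes with Partial Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gradient coding with partial recovery, a master must obtain the exact sum of at least an $\alpha$ fraction of the partial gradients from any $t=n-s$ of $n$ workers. Sarmasarkar, Lalitha and Karamchandani gave a lower bound on the computation load and attained it with schemes that send many messages. We study the least number $M$ of messages per worker with which a linear scheme can meet their bound with equality, using any number of data subsets. Let the computation load be $y/n$, where $y\le s$ and $t\ge2$. If $2\le y\le t$ and $y=o(n)$, we show that $M=(1+o(1))\binom ny/n$. If $t$ is fixed, $y\ge t$ and $b=\min\{y,n-y\}$, we show that $M=\Omega((n/b)^{t-1})$, and that this order is attained whenever a Steiner system $S(t,b,n)$ exists. For $y=n/2$ and $n$ a power of two, the known scheme based on Hadamard designs sends $n-1$ messages. We reduce this to $O(n^{0.812})$ for $t=2$ and $O(n^{0.955})$ for $t=3$, and prove lower bounds of $\Omega(n^{1/2})$ and $\Omega(n^{2/3})$. The saving requires large coefficients: in these two cases, schemes with bounded coefficient amplification need $\Omega(n)$ messages.

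## I. Introduction

Distributed gradient descent divides a dataset among workers, and a master adds the partial gradients that they return. A few slow workers, called stragglers, can delay every iteration. Gradient coding [2] replicates the data so that the master can proceed without them. Its costs are the *computation load*, which is the fraction of the data processed by a worker, and the *communication load*, which is the number of coded gradients that a worker sends.

### A. Gradient Coding with Partial Recovery

When the full gradient is required, computation load $(s+1)/n$ is necessary to tolerate $s$ stragglers, and it is achievable with one message per worker [2]. In [1], the master may instead return the sum over any collection containing an $\alpha$ fraction of the data subsets. By [1, Theorem 1], a scheme with computation load at most $y/n$, for an integer $y$, has

$$\alpha\le\alpha^*:=1-\binom sy\Big/\binom ny. \tag{1}$$

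Three constructions in [1] meet (1) with equality. The first sends $\binom{n-1}{y-1}$ messages per worker. The second sends $1+\frac{y-1}{y}\binom{n-1}{y-1}$ messages when $\gcd(n,y)=1$. The third assigns the data according to a $t$-design and sends every computed gradient separately.

Lower bounds on the communication load are posed there as an open problem. The impossibility results in [1] concern one message per worker and exactly $n$ data subsets. We ask how far the three constructions can be improved without giving up equality in (1).

### B. Related Work

Polynomial codes for exact gradient recovery appear in [3], [4], [5]. Approximate recovery in Euclidean norm has been studied using expanders [3], [7] and block designs [6], and Munim and Ramamoorthy [8] give a lower bound on that error when messages are shortened. Other schemes that return partial sums are given in [9], [10]. We know of no earlier lower bound on the communication load required for equality in (1).

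Our Hadamard construction uses ideas from complexity theory. Babai, Gál, Kimmel and Lokam [11] and Ambainis [12] obtain sublinear simultaneous-message protocols by dividing a polynomial between two players, so that each handles a part of low degree. Alman and Williams [13] show that Walsh–Hadamard matrices are not rigid by interpolating parity on typical inner products. Our setting has a further constraint: a worker's coefficient must be exactly zero on every data subset that it does not hold, typical or not. Our lower bounds use the classical rank arguments of Gottlieb [14] and Ray-Chaudhuri and Wilson [15], together with second-moment estimates.

### C. Our Contributions

All results concern linear schemes over the reals, as in [1], with $1\le y\le s$ and $t=n-s\ge2$. We call a scheme *tight* if it meets (1) with equality. Table 1 summarizes the bounds.

(a) Lemma 1 shows that every tight scheme assigns its data according to a design, and must recover the sum of all gradients computed by the responding workers.

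(b) Theorem 1 gives an inclusion–exclusion scheme and lower bounds. For $2\le y\le t$ and $y=o(n)$, these determine the optimal communication load to leading order. It is smaller than that of [1, Theorem 3] by a factor asymptotic to $y-1$.

(c) For fixed $t\le y$, Theorem 2 determines the optimal order whenever a Steiner system with block size $\min\{y,n-y\}$ exists. For $y<n/2$, the design scheme of [1] then has optimal order. For $y>n/2$, we improve it by the factor $y/(n-y)$.

(d) Theorem 3 gives tight schemes with polynomially sublinear communication load for $t\in\{2,3\}$, $y=n/2$ and $n=2^d$. They use the same Hadamard assignment as [1, Example 2]. Corollary 4 extends the saving to nearly tight schemes for every $n$.

(e) For fixed $t$ and $y=n/2$, Theorem 5 gives polynomial lower bounds. It also shows that the saving in (d) is impossible with bounded coefficient amplification.

| Parameters | Scheme of [1] | Scheme here | Lower bound |
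|---|---|---|---|
| $2\le y\le t$, $y=o(n)$ | $\sim\frac{y-1}{n}\binom ny$ if $\gcd(n,y)=1$ | $\sim\frac1n\binom ny$ | $\frac1n\binom ny$ |
| $y=b\le n/2$, $S(t,b,n)$ exists | $\Theta((n/b)^{t-1})$ | same scheme | $\Omega((n/b)^{t-1})$ |
| $y=n-b>n/2$, $S(t,b,n)$ exists | $\Theta((n/b)^{t})$ | $\Theta((n/b)^{t-1})$ | $\Omega((n/b)^{t-1})$ |
| $y=n/2$, $n=2^d$, $t=2$ | $n-1$ | $O(n^{0.812})$ | $\Omega(n^{1/2})$ |
| $y=n/2$, $n=2^d$, $t=3$ | $n-1$ | $O(n^{0.955})$ | $\Omega(n^{2/3})$ |

*Table 1: Communication loads of tight schemes. In the second and third rows, $t$ is fixed.*

## II. Problem Formulation

The dataset is split into $k$ equal subsets $D_1,\dots,D_k$, with partial gradients $g_1,\dots,g_k$. Worker $i\in[n]$ has a matrix $A^i\in\mathbb R^{m\times k}$ and sends $\sum_j f(j)g_j$ for each row $f$ of $A^i$. Let $V_i\subseteq\mathbb R^k$ be the row space of $A^i$. The worker *holds* $D_j$ if column $j$ of $A^i$ is nonzero.

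**Definition II.1** ([1]). The matrices form an $(n,k,m,l)$ *gradient coding (GC) scheme* if each worker holds at most $lk$ data subsets. The scheme is $(\alpha,s)$-*feasible* if, for every set $T$ of $t=n-s$ workers, $\sum_{i\in T}V_i$ contains a $0/1$ vector with at least $\alpha k$ ones.

**Definition II.2.** A scheme is *tight* for $(n,t,y)$ if it is $(\alpha^*,n-t)$-feasible and $l\le y/n$. We write $M(n,t,y)$ for the least $m$ of a tight scheme, with $k$ unrestricted.

We assume $1\le y\le s$ and $t\ge2$ throughout. Nothing is lost: one message suffices when $y>s$ by [2], and also when $t=1$. We will use the identity

$$1-\alpha^*=\binom{n-y}{t}\Big/\binom nt .$$

Let $E_j$ be the set of workers holding $D_j$. For $J\subseteq[n]$, define $u_J\in\{0,1\}^k$ by $u_J(j)=1$ if and only if $E_j\cap J=\emptyset$. Put $v_J=\mathbf 1-u_J$. Thus $v_T$ represents the sum of all gradients computed by the workers in $T$.

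We need the following result.

**Gottlieb's theorem** [14]. If $0\le p\le q\le N-p$, the inclusion matrix of the $p$-subsets against the $q$-subsets of an $N$-set has real rank $\binom Np$.

## III. Structure of Tight Schemes

Equality in (1) restricts both the assignment and the sum that is decoded.

**Lemma 1.** *Every tight scheme has the following properties.*

1. *$|E_j|=y$ for every $j$.*
2. *For every $t$-set $T$, the vector recovered from $T$ is $v_T$. In particular, $v_T\in\sum_{i\in T}V_i$.*
3. *If $|J|\le t$ and $j$ is uniform in $[k]$, then $E_j\cap J$ has the same distribution as $E\cap J$, where $E$ is a uniform $y$-subset of $[n]$.*
4. *The space $\sum_{i=1}^nV_i$ contains $u_J$ whenever $|J|\le t$.*

*Proof.* Put $\varphi(w)=\binom{n-w}{t}/\binom nt$ for $0\le w\le n$. This sequence is nonincreasing, and

$$\varphi(w-1)-2\varphi(w)+\varphi(w+1)=\binom{n-w-1}{t-2}\Big/\binom nt .$$

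The right side is nonnegative for $1\le w\le n-1$, and is positive at $w=y$. Hence there is $c>0$ such that $\varphi(w)\ge\varphi(y)-c(w-y)$, with equality only at $w=y$.

The average of $|E_j|$ is at most $y$. Averaged over all $t$-sets $T$, the fraction of ones in $u_T$ is therefore

$$\frac1k\sum_j\varphi(|E_j|)\ge\varphi(y).$$

Every vector in $\sum_{i\in T}V_i$ vanishes on the support of $u_T$. Feasibility thus forces this fraction to be at most $1-\alpha^*=\varphi(y)$ for each $T$. Equality must hold throughout, which proves 1 and 2.

By 1, for $|J|\le t$,

$$\sum_{T\supseteq J,\ |T|=t}u_T=\binom{n-y-|J|}{t-|J|}u_J, \tag{2}$$

and the coefficient is positive. Averaging the entries of (2) determines $\Pr[E_j\cap J=\emptyset]$ in terms of $n,t,y$ and $|J|$. The same calculation applies to a uniform $y$-subset. Inclusion–exclusion now gives 3.

Finally, $\sum_Tv_T=\big(\binom nt-\binom{n-y}t\big)\mathbf 1$ is a nonzero multiple of $\mathbf 1$. So $\sum_iV_i$ contains $\mathbf 1$ and every $u_T$, and 4 follows from (2). ∎

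## IV. Tight Schemes Based on Inclusion–Exclusion

**Theorem 1.** *Let $\tau=\min\{y,t\}$. Then*

$$M(n,t,y)\le\Big\lceil\frac1n\sum_{w=1}^{\tau}\binom nw\Big\rceil .$$

*Moreover, $M(n,t,y)\ge\frac1n\binom ny$ if $y\le t$, and $M(n,t,y)\ge\frac1n\binom n{\lfloor t/2\rfloor}$ if $y\ge t$.*

When $y\le t$, we have $y\le n/2$. Comparison with a geometric series then gives

$$\sum_{w\le y}\binom nw\le\frac{n-y+1}{n-2y+1}\binom ny .$$

The two bounds are therefore asymptotically equal for $2\le y\le t$ and $y=o(n)$.

*Proof.* **Construction.** Use the assignment of [1, Theorem 2]: there is one data subset for each $y$-set $E\subseteq[n]$, and it is given to the workers in $E$. For $1\le|J|\le\tau$, put

$$\sigma_J=\sum_{E\supseteq J}g_E .$$

Any worker in $J$ can compute $\sigma_J$. For every $t$-set $T$, inclusion–exclusion gives

$$\sum_{E:\,E\cap T\ne\emptyset}g_E=\sum_{J\subseteq T,\ 1\le|J|\le\tau}(-1)^{|J|-1}\sigma_J .$$

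The left side contains an $\alpha^*$ fraction of the gradients. Each $\sigma_J$ on the right is needed only when all of $J$ responds, so it suffices for one member of $J$ to send it.

To balance these transmissions, divide a unit weight equally among the members of each $J$. Every worker receives weight $\frac1n\sum_{w=1}^\tau\binom nw$. Thus any family of these sets has size at most this quantity times the size of its union. Hall's theorem assigns each $J$ to one of its members with the claimed maximum load.

**Converse for $y\le t$.** By Lemma 1(3), every $y$-set occurs among the $E_j$. Also, $u_T(j)=1$ exactly when $E_j\subseteq[n]\setminus T$. Since $y\le s\le n-y$, Gottlieb's theorem shows that the $u_T$ span a space of dimension $\binom ny$. Lemma 1(4) gives $nm\ge\binom ny$.

**Converse for $y\ge t$.** Put $h=\lfloor t/2\rfloor$. By Lemma 1(3), the Gram matrix of the vectors $u_J$ with $|J|=h$ is proportional to that of the assignment using all $y$-sets. The latter is nonsingular by Gottlieb's theorem, since $h\le n-y\le n-h$. Lemma 1(4) gives $nm\ge\binom nh$. ∎

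**Example 1.** Take $n=20$, $s=10$ and $y=3$, so that $\alpha^*=17/19$. Theorems 2 and 3 of [1] use $171$ and $115$ messages, respectively. The scheme above uses $68$, and every tight scheme needs at least $57$.

## V. Tight Schemes Based on Steiner Systems

We now consider $y\ge t$. A *Steiner system* $S(t,b,n)$ is a family of $b$-subsets of $[n]$, called blocks, such that every $t$-set lies in exactly one block.

**Theorem 2.** *Suppose $y\ge t$, and put $b=\min\{y,n-y\}$. Then*

$$M(n,t,y)\ge\frac1{3t}\Big(\frac{n}{4tb}\Big)^{t-1}.$$

*If an $S(t,b,n)$ exists, then*

$$M(n,t,y)\le\binom{n-1}{t-1}\Big/\binom{b-1}{t-1}\le\Big(\frac{tn}{b}\Big)^{t-1}.$$

*Proof.* **Converse.** Note that $b\ge t$. Put $\rho=\lfloor n/(2b)\rfloor$. If $\rho<2t$, the claimed lower bound is less than one, so assume $\rho\ge2t$.

Set $B_j=E_j$ if $b=y$, and $B_j=[n]\setminus E_j$ otherwise. By Lemma 1(3), for every $t$-set $T$ we can fix an index $j(T)$ with $T\subseteq B_{j(T)}$.

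Choose a uniform $\rho$-set $R$ of workers. Call a $t$-set $T\subseteq R$ *isolated* if $B_{j(T)}\cap R=T$. Conditioned on $T\subseteq R$, the probability that $T$ is not isolated is at most

$$(\rho-t)\frac{b-t}{n-t}\le\frac12 .$$

We may therefore fix an $R$ with at least $\frac12\binom\rho t$ isolated sets.

Consider the matrix with entries $u_T(j(T'))$, where $T$ ranges over the $t$-subsets of $R$ and $T'$ over the isolated ones.

- If $B_j=E_j$, the entry is $1$ exactly when $T'\subseteq R\setminus T$. The columns are independent by Gottlieb's theorem, since $\rho\ge2t$.
- Otherwise, the entry is $1$ exactly when $T=T'$, and the columns are again independent.

All these $u_T$ lie in $\mathbb R\mathbf 1+\sum_{i\in R}V_i$. Hence $\rho m+1\ge\frac12\binom\rho t$. Since $\binom\rho t\ge6$, we obtain $\rho m\ge\frac13(\rho/t)^t$. The bound follows from $\rho\ge n/(4b)$.

**Construction.** Each worker lies in $\binom{n-1}{t-1}/\binom{b-1}{t-1}$ blocks. This is at most $(tn/b)^{t-1}$, because $b-w\ge b/t$ for $w\le t-1$. If $y=b$, the scheme of [1, Theorem 4] has this communication load.

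Suppose $y=n-b$. Use one data subset per block $B$, and give it to the workers *outside* $B$. The computation load is $y/n$. A $t$-set misses only the block that contains it, so the fraction missed is $\binom bt/\binom nt=1-\alpha^*$.

For each block $C$, we run an exact polynomial gradient code, of the kind used in [3]–[5], on the workers in $C$. Any other block $B$ has $|B\cap C|\le t-1$, so

$$p_{C,B}(z)=z^{\,t-1-|B\cap C|}\prod_{i\in B\cap C}(z-i)$$

is monic of degree $t-1$. For each block $C$ containing it, worker $i$ sends

$$\sum_{B\ne C}p_{C,B}(i)\,g_B .$$

The coefficient vanishes when $i\in B$, so the worker can compute this message.

Any $t$ workers lie in a common block $C$. They supply $t$ evaluations of a polynomial of degree at most $t-1$. Its coefficient of $z^{t-1}$ is $\sum_{B\ne C}g_B$, which is the required sum. ∎

**Example 2.** For a prime power $q$, the projective plane is an $S(2,q+1,n)$ with $n=q^2+q+1$ [16]. Take $t=2$ and $y=q^2$. On the complementary design, [1, Theorem 4] sends $q^2$ messages. Theorem 2 sends $q+1$, and shows that $\Omega(q)$ are necessary.

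## VI. Hadamard Schemes with Sublinear Communication Load

At computation load $1/2$, the lower bound of Theorem 2 is only a constant. For $t\in\{2,3\}$, the design scheme of [1] sends $n-1$ messages on a Hadamard design. No other design can reduce that scheme's load below $n/2$, since Fisher's inequality requires at least $n$ blocks [16]. We show that coding gives a polynomial saving.

Let $H$ be the binary entropy function, and put

$$\gamma_2=H(1/4)<0.812,\qquad \gamma_3=H(3/8)<0.955 .$$

**Theorem 3.** *Let $n=2^d$ with $d\ge3$, and let $t\in\{2,3\}$. There is a tight $(n,\,2(n-1),\,m,\,1/2)$ GC scheme with*

$$m\le n^{\gamma_t}\,2^{O(\sqrt d)} .$$

Each worker will send the low-degree moments of its gradients on Hamming spheres centered at its own label. The master removes multiple counting one sphere at a time. The triangle inequality keeps the required degrees below $d/2$ by a constant fraction of $d$.

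We use the following standard form of Newton interpolation, proved in Appendix A.

**Claim 1.** *Let $Y_1,\dots,Y_p$ be finite lists of distinct real numbers, each indexed from zero. Suppose that, at every point of $\Omega\subseteq Y_1\times\dots\times Y_p$, the indices of the coordinates sum to at most $K$. Then every real function on $\Omega$ agrees with a polynomial of total degree at most $K$.*

*Proof of Theorem 3.* The proof has five steps.

**Step 1: Assignment.** Label the workers by $a\in\mathbb F_2^d$. Label the data subsets by pairs $(x,e)$, where $x\in\mathbb F_2^d\setminus\{0\}$ and $e\in\mathbb F_2$. Give $(x,e)$ to worker $a$ if $a\cdot x+e=1$. Each worker receives half of the data subsets.

Any two or three distinct points of $\mathbb F_2^d$ are affinely independent. Hence a $t$-set $T$ misses exactly $2^{d+1-t}-1$ data subsets. This is the fraction $\binom{n/2}t/\binom nt$ of the total. It suffices to recover $v_T$ for every $T$.

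**Step 2: Changes of basis.** Write $|\cdot|$ for Hamming weight. For an invertible binary matrix $\Phi$, the relabeling

$$a\mapsto\Phi a,\qquad x\mapsto\Phi^{-\top}x$$

preserves $a\cdot x$, and hence the assignment. Call $\Phi$ *good* for $T$ if

$$\big|\,|\Phi(a+a')|-d/2\,\big|\le2\sqrt d\qquad\text{for all distinct }a,a'\in T .$$

For uniform $\Phi$, the vector $\Phi(a+a')$ is uniform among the nonzero vectors. By Chebyshev's inequality, a given pair violates the condition with probability at most $\frac1{16}\cdot\frac n{n-1}\le\frac18$. Thus $\Phi$ is good for $T$ with probability greater than $1/2$.

There are fewer than $2^{3d}$ sets $T$. By a union bound, we can fix $3d$ matrices such that every $T$ has a good matrix among them. The workers send the messages of Step 3 for each of these matrices. From now on, all labels refer to one such relabeling.

**Step 3: Messages.** Divide the data subsets into eight *classes* according to $(|x|\bmod4,\,e)$. Within a class, a data subset is identified by $x$. Put

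$$\Delta_a(x)=|a+x|,\qquad r_a(x)=|\Delta_a(x)-d/2| .$$

We have

$$\Delta_a(x)\equiv|a|+|x|+2(a\cdot x)\pmod 4 .$$

So, within a class, $\Delta_a(x)$ lies in one residue class modulo $4$ when $x$ is assigned to $a$, and in another when it is not. Call these the *assigned* and *unassigned* residues of $a$.

A *shell* of worker $a$ consists of the data subsets in one class that are assigned to $a$ and have a given value $\Delta_a(x)=\Delta$. Its *offset* is $\zeta=|\Delta-d/2|$. Define

$$K_2(\zeta)=\frac d4+\sqrt d+1,\qquad K_3(\zeta)=\frac d4+\zeta+\sqrt d+2 .$$

For a shell $\Sigma$ of offset $\zeta$, let $\mathcal P(\Sigma)\subseteq\mathbb R^k$ be the space of vectors that vanish outside $\Sigma$ and agree on $\Sigma$ with a real polynomial in $x\in\{0,1\}^d$ of degree at most $K_t(\zeta)$. Each worker includes a basis of $\mathcal P(\Sigma)$, for each of its shells, among the rows of its matrix. These rows involve only data assigned to it.

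**Step 4: Communication load.** Counting multilinear monomials, and counting points of the shell, gives

$$\dim\mathcal P(\Sigma)\le\min\Big\{\sum_{w\le K_t(\zeta)}\binom dw,\ \binom d\Delta\Big\}.$$

Recall that $\sum_{w\le\theta d}\binom dw\le2^{H(\theta)d}$ for $\theta\le1/2$.

- For $t=2$, the first term is at most $2^{H(1/4)d+O(\sqrt d)}$.
- For $t=3$ and $\zeta\le d/8$, the first term is at most $2^{H(3/8)d+O(\sqrt d)}$.
- For $t=3$ and $\zeta>d/8$, the second term is at most $2^{H(3/8)d}$.

A worker has at most $8(d+1)$ shells for each of the $3d$ matrices. This proves the bound on $m$.

**Step 5: Decoding.** Fix $T$ and use a relabeling that is good for it. For distinct $a,a'\in T$, the triangle inequality, applied to $a'$ and to its binary complement, gives

$$|\Delta_a(x)-\Delta_{a'}(x)|\le|a+a'|,\qquad|\Delta_a(x)+\Delta_{a'}(x)-d|\le d-|a+a'| .$$

The larger of the two left sides equals $r_a(x)+r_{a'}(x)$. Hence, for every $x$,

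$$r_a(x)+r_{a'}(x)\le\frac d2+2\sqrt d. \tag{3}$$

We decode each class separately. Fix a class, and list the shells in it that belong to workers of $T$ as $\Sigma_1,\Sigma_2,\dots$, in nondecreasing order of offset. Let $\Gamma_q$ be the set of $x$ for which $\Sigma_q$ is the last shell containing $x$. The sets $\Gamma_q$ partition the data in this class that are assigned to at least one worker of $T$.

Call $(\Delta_a(x))_{a\in T}$ the *profile* of $x$. Within the class, the profile determines which shells contain $x$. We construct vectors $f_q\in\mathcal P(\Sigma_q)$ inductively, each a function of the profile on this class, such that

$$f_1+\dots+f_q=1\quad\text{on }\Gamma_q. \tag{4}$$

Suppose that $\Sigma_q$ belongs to worker $a$ and has offset $\zeta$. On $\Gamma_q$, the distance $\Delta_a$ is constant. The required value $1-f_1-\dots-f_{q-1}$ is therefore a function of $(\Delta_{a'})_{a'\in T\setminus\{a\}}$.

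For each such $a'$, let $Y_{a'}$ consist of the following integers in $[0,d]$:

- all those in the unassigned residue of $a'$;
- those in its assigned residue that are within $\zeta$ of $d/2$.

List $Y_{a'}$ in nondecreasing order of distance from $d/2$. If $x\in\Gamma_q$, then $\Delta_{a'}(x)\in Y_{a'}$. Indeed, if $x$ is assigned to $a'$, the corresponding shell precedes $\Sigma_q$ and so has offset at most $\zeta$.

At most $r/2+1$ integers of a given residue modulo $4$ lie within $r$ of $d/2$. Thus the index of $\Delta_{a'}(x)$ in $Y_{a'}$ is at most

$$\Big(\frac{r_{a'}(x)}2+1\Big)+\Big(\frac\zeta2+1\Big)-1=\frac{r_{a'}(x)+\zeta}2+1. \tag{5}$$

If $t=2$, use $\zeta=r_a(x)$ and (3) to bound (5) by $K_2(\zeta)$. If $t=3$, add (5) for the two other workers and apply (3) to that pair. The sum is at most $K_3(\zeta)$.

Claim 1 now gives a polynomial in the other distances, of degree at most $K_t(\zeta)$, that takes the required values on $\Gamma_q$. Each distance is an affine function of $x\in\{0,1\}^d$. Evaluating the polynomial on $\Sigma_q$, and setting all other entries to zero, therefore gives a vector $f_q\in\mathcal P(\Sigma_q)$. It depends only on the profile and satisfies (4).

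Later vectors vanish on $\Gamma_q$, because their shells do not meet it. So $\sum_qf_q$ is $1$ on every $\Gamma_q$ and $0$ elsewhere. Summing over the eight classes gives $v_T$. ∎

The saving persists when a small loss in $\alpha$ is allowed. For computation load $1/2$ and fixed $t$, the value in (1) tends to $1-2^{-t}$ as $n$ grows.

**Corollary 4.** *Let $t\in\{2,3\}$, $n>t$ and $0<\epsilon\le1/4$. There is a $(1-2^{-t}-\epsilon,\,n-t)$-feasible scheme with computation load at most $1/2$ and*

$$m=O(\epsilon^{-1.812}\log n)\ \text{ for }t=2,\qquad m=O(\epsilon^{-1.955}\log n)\ \text{ for }t=3 .$$

The proof is in Appendix B.

For comparison, consider a scheme with $t=2$ and these guarantees that sends every computed gradient separately. Its $n$ assigned sets have size at most $k/2$ and pairwise unions of size at least $(3/4-\epsilon)k$. They therefore form a binary code of relative distance at least $1/2-2\epsilon$, and $m\ge k/4$. Such codes have asymptotic rate $O(\epsilon^2\log(1/\epsilon))$ [17]. For fixed small $\epsilon$ and $n\to\infty$, every such scheme thus needs

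$$m=\Omega\Big(\frac{\log n}{\epsilon^2\log(1/\epsilon)}\Big).$$

Corollary 4 is smaller by a power of $1/\epsilon$.

## VII. Lower Bounds at Computation Load 1/2

In this section $t\ge2$ is fixed, $n$ is even and large, and $y=n/2$. Implied constants depend only on $t$. We use the normalized inner product $\langle f,f'\rangle=\frac1k\sum_jf(j)f'(j)$ and its norm.

**Definition VII.1.** A tight scheme has *amplification at most* $\Lambda$ if, for every $t$-set $T$, we can write $v_T=\sum_{i\in T}f_{T,i}$ with $f_{T,i}\in V_i$ and $\|f_{T,i}\|\le\Lambda$.

Here $f_{T,i}(j)$ is the total coefficient with which worker $i$ contributes $g_j$ to the decoded sum. The design scheme of [1] has amplification at most $1$.

**Theorem 5.** *Put $h=\lfloor t/2\rfloor$.*

1. *Every tight scheme for $(n,t,n/2)$ has $m=\Omega(n^{h(t-1)/t})$.*
2. *If its amplification is at most $\Lambda$, then $m=\Omega(n^h/\Lambda^2)$.*

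For $t\in\{2,3\}$, part 2 shows that the Hadamard scheme of [1] has optimal order among schemes of bounded amplification. It also shows that any scheme achieving the saving of Theorem 3 must have amplification polynomial in $n$.

Define $\chi_i(j)=-1$ if $i\in E_j$, and $\chi_i(j)=1$ otherwise. Let $\chi_J=\prod_{i\in J}\chi_i$, with products taken entrywise. We use the following estimates, proved in Appendix C.

**Lemma 2.** *In a tight scheme for $(n,t,n/2)$:*

1. *$|\langle\chi_J,\mathbf 1\rangle|=O(n^{-|J|/2})$ whenever $|J|\le t$.*
2. *For $h\le w\le2t$ and every $f\in\mathbb R^k$,*
$$\sum_{|J|=w}\langle f,\chi_J\rangle^2=O(n^{w-h})\,\|f\|^2 .$$

*Proof of Theorem 5.* **Part 1.** Choose a uniform set $R$ of $\rho=\lfloor n^{h/t}\rfloor$ workers, and put $N=\binom\rho t$. Let $G$ be the Gram matrix of the vectors $\chi_T$, where $T\subseteq R$ and $|T|=t$. Its entries are $\langle\chi_{T\triangle T'},\mathbf 1\rangle$, and its trace is $N$.

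Let $\eta_w$ be the average of $\langle\chi_J,\mathbf 1\rangle^2$ over all $w$-subsets $J$ of $[n]$. Lemma 2 gives $\eta_w=O(n^{-w})$ for $w<h$, and $\eta_w=O(n^{-h})$ for $h\le w\le2t$. Since $\rho^t\le n^h$,

$$\mathbb E\,\|G\|_F^2=N\sum_{p=0}^t\binom tp\binom{\rho-t}p\,\eta_{2p}=O(N).$$

For some $R$, the Cauchy–Schwarz inequality for the eigenvalues of $G$ therefore gives

$$\operatorname{rank}G\ge\frac{(\operatorname{tr}G)^2}{\|G\|_F^2}=\Omega(\rho^t).$$

On the other hand, $v_T=\mathbf 1-2^{-t}\sum_{J\subseteq T}\chi_J$. By Lemma 1(2), every $\chi_T$ under consideration lies in

$$\sum_{i\in R}V_i+\operatorname{span}\{\chi_J:J\subseteq R,\ |J|<t\}.$$

Thus $\rho m+O(\rho^{t-1})\ge\Omega(\rho^t)$, and $m=\Omega(\rho^{t-1})$.

**Part 2.** We have $\chi_T=1$ on the support of $u_T$. Hence

$$\langle v_T,\chi_T\rangle=\langle\mathbf 1,\chi_T\rangle-(1-\alpha^*)=-2^{-t}+O(1/n).$$

Let $P_i$ be the orthogonal projection onto $V_i$. For large $n$ and every $t$-set $T$,

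$$2^{-t-1}\le\sum_{i\in T}|\langle f_{T,i},\chi_T\rangle|\le\Lambda\sum_{i\in T}\|P_i\chi_T\| .$$

Squaring, applying Cauchy–Schwarz and summing over $T$, we obtain

$$\sum_{i=1}^n\sum_{T\ni i}\|P_i\chi_T\|^2=\Omega(n^t/\Lambda^2). \tag{6}$$

For a unit vector $f\in V_i$, apply Lemma 2(2) to $f\chi_i$ with $w=t-1\ge h$. This gives

$$\sum_{T\ni i}\langle f,\chi_T\rangle^2=O(n^{t-1-h}).$$

Summing over an orthonormal basis of each $V_i$ bounds the left side of (6) by $O(mn^{t-h})$. The result follows. ∎

## VIII. Discussion

The communication load of tight schemes is now known to leading order for $2\le y\le t$ with $y=o(n)$. For fixed $t$, it is known up to a constant factor at the parameters of Steiner systems and their complements. Several questions remain.

a) At $y=n/2$ and $n=2^d$, the bounds do not match. The exponent lies between $1/2$ and $H(1/4)$ for $t=2$, and between $2/3$ and $H(3/8)$ for $t=3$.

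b) We have no analogue of Theorem 3 for $t\ge4$. At $y=n/2$, Theorem 1 gives only $O(n^{t-1})$ messages, against the lower bound in Theorem 5.

c) Theorem 3 is an asymptotic result, and its lower-order factors erase the gain at practical values of $n$. The schemes of Theorems 1 and 2 already give savings for small $n$. It would be interesting to know whether the tradeoff $m=\Omega(n/\Lambda^2)$ for $t\in\{2,3\}$ is attained for any polynomially growing $\Lambda$.

## Appendix A: Proof of Claim 1

Write $Y_i=(y_{i,0},y_{i,1},\dots)$. For a point of $\Omega$ with index vector $\nu$, define

$$N_\nu(z)=\prod_{i=1}^p\ \prod_{0\le w<\nu_i}(z_i-y_{i,w}).$$

This polynomial has degree $\sum_i\nu_i\le K$ and is nonzero at that point. It vanishes at a point with index vector $\nu'$ unless $\nu'\ge\nu$ coordinatewise.

Order $\Omega$ by the sum of the indices. The evaluation matrix of the polynomials $N_\nu$ is then triangular with nonzero diagonal. They therefore span all real functions on $\Omega$. ∎

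## Appendix B: Proof of Corollary 4

Let $Q$ be the least power of two with $Q\ge17/\epsilon$, and put $L=\lceil3\epsilon^{-1}\log_2n\rceil$. Give each worker an independent uniform word in $[Q]^L$.

For a fixed $t$-set, the symbols in a given position fail to be distinct with probability at most $3/Q$. The probability that this happens in at least $\epsilon L$ positions is at most

$$\Big(\frac{3e}{Q\epsilon}\Big)^{\epsilon L}\le2^{-\epsilon L}\le n^{-3}.$$

By a union bound, we can fix words for which every $t$-set has distinct symbols in at least $(1-\epsilon)L$ positions.

Split the data into $L$ equal parts. On each part, run the $Q$-worker scheme of Theorem 3, with each worker taking the role named by its symbol in the corresponding position. The computation load is at most $1/2$.

In every position where the responding workers have distinct symbols, the master recovers the sum over a fraction

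$$1-\binom{Q/2}t\Big/\binom Qt\ge1-2^{-t}$$

of that part. It adds these sums and ignores the other parts. The fraction recovered is at least $(1-\epsilon)(1-2^{-t})\ge1-2^{-t}-\epsilon$. The communication load is $O(LQ^{0.812})$ for $t=2$ and $O(LQ^{0.955})$ for $t=3$. ∎

## Appendix C: Proof of Lemma 2

Let $|J|=w\le t$. By Lemma 1(3), $\langle\chi_J,\mathbf 1\rangle$ is the expectation of $(-1)^{|E\cap J|}$ for a uniform $(n/2)$-set $E$. By symmetry, we may instead fix $E$ and choose $J$ uniformly. The expectation is then the coefficient of $z^w$ in

$$(1-z)^{n/2}(1+z)^{n/2}=(1-z^2)^{n/2},$$

divided by $\binom nw$. It is zero for odd $w$. For even $w$, its absolute value is $\binom{n/2}{w/2}/\binom nw=O(n^{-w/2})$. This proves part 1.

Next consider the Gram matrix of the vectors $\chi_J$ with $|J|=h$. If $|J\triangle J'|=2p$, then $2p\le2h\le t$, so the corresponding entry is $O(n^{-p})$. Each row has at most $\binom hp n^p$ such entries. All absolute row sums are thus $O(1)$, and so is the largest eigenvalue. This proves part 2 for $w=h$.

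For $w>h$, write each $w$-set as a disjoint union $J'\cup J$ with $|J'|=w-h$ and $|J|=h$. Then

$$\langle f,\chi_{J'\cup J}\rangle=\langle f\chi_{J'},\chi_J\rangle,\qquad\|f\chi_{J'}\|=\|f\| .$$

Applying the case $w=h$ to each of the $O(n^{w-h})$ choices of $J'$ completes the proof. ∎
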